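# BINOMIAL MIXTURES: THE ARITHMETIC OF IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

Which samples are fitted exactly by a mixture of binomial distributions? For any number of trials $n$, we show that if such a sample has size $N\le(2/\sqrt3)^{3k}$, then its counts in cells $k,\dots,n-k$ are the values of a polynomial of degree less than $k$. The constant $2/\sqrt3$ is best possible. As $n\to\infty$ we count these samples, to logarithmic accuracy, when $N$ is superpolynomial and subexponential in $n$. For exponential $N$, the volume of the model space gives their proportion above, but not below, a sharp threshold whose base lies between $2/\sqrt e$ and $4/3$. For a positive continuous mixing density we find the large deviation rate of an exact fit when $N$ is a noninteger power of $n$ greater than one, and its limiting probability when $N$ has order $4^n/\sqrt n$.

*AMS subject classifications.* Primary 62G99; secondary 11H06, 44A60, 60F10.

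*Key words and phrases.* Binomial, mixture, identifiability, moment space, lattice point, integer-valued polynomial, integer Chebyshev constant.

**1. Introduction.** Let $h_p(x)=\binom nxp^xq^{n-x}$, where $q=1-p$, and let
$$f(x)=\int_0^1h_p(x)\,dG(p),\qquad x=0,\dots,n,$$
be the mixture with mixing distribution $G$. Such mixtures fill the convex hull $\mathrm{co}B_n$ of the binomial curve, inside the simplex $T_n$ of all distributions on $\{0,\dots,n\}$. A *sample* of size $N\ge2$ is a vector $c=(c_0,\dots,c_n)$ of nonnegative integers with sum $N$, and its histogram is $\hat f=c/N$. We call the sample *exact* if $\hat f\in\mathrm{co}B_n$, and *interior* if $\hat f$ lies in the relative interior of this set. The maximum likelihood estimator of $G$ is unique unless the sample is exact [9, 15], and is never unique for an interior sample [6].

Wood [15, Section 7] asked how often the exact case arises, and approached the question through the volume of $\mathrm{co}B_n$ and through simulation. A histogram, however, is a lattice point, and $\mathrm{co}B_n$ is extremely thin. We therefore ask a prior question: *which samples are exact?*

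The answer is rigid. An exact sample must be a polynomial sequence of degree at most $2.32\log N$, apart from $O(\log N)$ cells at each end. This restriction ceases to have force at $N=(2/\sqrt3)^n$, and at essentially that size an exact sample of period six appears. One consequence is that, for uniform $G$ and large $n$, increasing the sample size from $n^2$ to $n^3$ makes an exact fit *less* likely.

We turn to earlier work. The geometry of moment spaces is due to Karlin and Shapley [6], and that of mixture likelihoods to Lindsay [8]. Wood [14] computed the relative volume of $\mathrm{co}B_n$, and Chang, Kemperman and Studden [3] described a uniformly distributed point of the moment space. Rates for estimating $G$ as $n$ grows are given in [7, 12, 13], where the importance of the scale $n\asymp\log N$ is already visible. To our knowledge the lattice points of the model space have not been studied, and the probability of an exact fit has not been determined.

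Several ideas come from number theory. Pólya [10] proved that an entire function of exponential type less than $\log2$, integer-valued on the nonnegative integers, is a polynomial. Theorem 1 is a finite counterpart, and uses his device of forcing integer differences to vanish. The constant in Theorem 3 is modeled on the integer Chebyshev constant [2]. The special role of $0$, $1$, $\infty$ and the primitive sixth roots of unity is familiar from Zagier [16]. The lattice spanned by the polynomials $h_p(x)$ was considered by Güntürk and Li [5], for the different purpose of approximating continuous functions. Our main tool is the observation that this lattice has the symmetry of a triangle.

Section 2 describes that symmetry. Section 3 proves the structure theorem, and Section 4 refines it for subexponential $N$. Section 5 compares the number of exact samples with volume, and Section 6 gives examples. The probability of an exact fit is treated in Section 7, and Section 8 summarizes.

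**2. The geometric setting.** The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$. Let $\phi_j(p)=\sqrt{2j+1}\,P_j(2p-1)$ be the orthonormal Legendre polynomials. The leading coefficient $k_j=\sqrt{2j+1}\binom{2j}j$ of $\phi_j$ lies between $4^j/2$ and $4^j$. Since $\|\phi_j\|_\infty=\sqrt{2j+1}$,
$$\|P\|_\infty\le(n+1)\|P\|_2\qquad\text{if }\deg P\le n.\tag{1}$$

A function $w$ *represents* $v\in\mathbf R^{n+1}$ if $v_x=\int_0^1h_p(x)w(p)\,dp$ for all $x$; then $\sum v_x=\int w$. Each $v$ is represented by exactly one polynomial $w_v$ of degree at most $n$, and we put $|v|=\|w_v\|_2$. The vector $\mathbf 1=(1,\dots,1)$ is represented by the constant $n+1$. Writing $e_0,\dots,e_n$ for the unit vectors, $e_0$ is represented by $\sum_{j\le n}\phi_j(0)\phi_j$, so $|e_0|=n+1$. A sample represented by a positive continuous function is interior.

Linear functionals on $\mathbf R^{n+1}$ will be written as binary forms $A(X,Y)=\sum a_xX^xY^{n-x}$. Put
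$$\langle v,A\rangle=\sum v_xa_x,\qquad \mathcal HA(p)=\sum a_xh_p(x).$$
Then $\langle v,A\rangle=\int w_v\,\mathcal HA$, so
$$|v|=\sup_{A\ne0}|\langle v,A\rangle|/\|\mathcal HA\|_2 .\tag{2}$$
For an exact sample $c$, or any other point of $K=N\,\mathrm{co}B_n$,
$$|\langle c,A\rangle|\le N\|\mathcal HA\|_\infty.\tag{3}$$

LEMMA 1. *Let $V_N=\{v:\sum v_x=N\}$ and $\bar c=N\mathbf 1/(n+1)$.*

(i) *Within $V_N$, the set $K$ contains the ball of radius $N/(n+1)$ about $\bar c$, and lies in the ball of radius $N(n+1)$ about $\bar c$.*

(ii) *Let $v$ be an integer vector with $|v|+n(n+1)<N/(n+1)$, and write $N-\sum v_x=M(n+1)+r$ with integers $M$ and $0\le r\le n$. Then $v+M\mathbf 1+re_0$ is an interior sample of size $N$.*

PROOF. A vector $c\in V_N$ is represented by $N+w_{c-\bar c}$, so the first inclusion follows from (1). The vector $c-\bar c$ is the projection of $c$ orthogonal to $\mathbf 1$, so the second follows from (1)–(3). For the vector in (ii), the same projection gives $|c-\bar c|\le|v+re_0|<N/(n+1)$. □

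Now put $Z=X-Y$ and define the *triangle norm* of a form of any degree by
$$\|A\|=\max\Big\{\Big|A\Big(\frac{z_1-z_3}2,\frac{z_2-z_3}2\Big)\Big|:\ z_i\in\mathbf C,\ |z_i|\le1\Big\}.$$
Thus $X,Y,Z$ range over the sides of triangles contained in a disc of diameter one. The maximum is attained with all $|z_i|=1$. The norm is submultiplicative, and $\|X\|=\|Y\|=\|Z\|=1$. Among triangles inscribed in a circle, the equilateral one has the largest product of sides, so
$$\|XYZ\|=\beta^{-3},\qquad\text{where }\beta=2/\sqrt3 .$$
Permuting the $z_i$ induces substitutions in $GL_2(\mathbf Z)$ which preserve the norm and permute $X,Y,Z$ up to sign.

LEMMA 2. *Let $A$ be a real form of degree $n$.*

(i) $\|\mathcal HA\|_2\le\|A\|\le(n+1)^{3/2}\|\mathcal HA\|_2$.

(ii) *If $A=XYF$, then $\|\mathcal HA\|_\infty\le\frac12\|F\|$.*

PROOF. (i) Let $E$ denote the average over independent uniform points $z_i$ of the unit circle. By homogeneity we may take $z_3=1$ in computing $E|A|^2$. Since $E[(z-1)^x(\bar z-1)^y]=(-1)^{x+y}\binom{x+y}x$,
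$$E|A|^2=4^{-n}\sum_{x,y}a_xa_y\binom{x+y}x\binom{2n-x-y}{n-x}.$$
By the beta integral,
$$\int_0^1h_p(x)h_p(y)\,dp=\frac{n!^2}{(2n+1)!}\binom{x+y}x\binom{2n-x-y}{n-x}.$$
Hence $\|\mathcal HA\|_2^2=\chi_nE|A|^2$, where $\chi_n=\prod_{i=1}^n2i/(2i+1)$ lies between $1/(n+1)$ and $1$. As a polynomial in the $z_i$, the form $A$ has at most $(n+1)^2$ monomials, so $E|A|^2\le\|A\|^2\le(n+1)^2E|A|^2$. This proves (i).

(ii) Let $0<p<1$, and let $U,U'$ be independent gamma variables with shapes $x+1$ and $n-x+1$. Direct integration shows that the density of $qU-pU'$ at zero is $h_p(x)$. Fourier inversion then gives a case of Cauchy's beta integral,
$$h_p(x)=\frac1{2\pi}\int_{-\infty}^\infty X_t^{x+1}Y_t^{n-x+1}\,dt,\qquad X_t=\frac1{1-iqt},\quad Y_t=\frac1{1+ipt}.$$
The points $0,X_t,Y_t$ all lie on the circle with diameter $[0,1]$. Therefore
$$|\mathcal HA(p)|\le\frac{\|F\|}{2\pi}\int_{-\infty}^\infty\frac{dt}{(1+q^2t^2)(1+p^2t^2)}=\frac{\|F\|}2.\qquad□$$

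We also need Euler's formula
$$(n+1)\int_0^1h_p(x)\Big(\frac pX+\frac qY\Big)^{-n-2}dp=X^{x+1}Y^{n-x+1},\qquad\operatorname{Re}X,\ \operatorname{Re}Y>0.\tag{4}$$
For positive $X,Y$ it reduces to the beta integral on substituting $p'=(p/X)/(p/X+q/Y)$, and it extends by analytic continuation. Taking $Y=1$ and $X=1/(1-\varepsilon)$ gives
$$X\,A(X,1)=\sum_{l\ge0}m_l\,\varepsilon^l\int_0^1p^l\,\mathcal HA(p)\,dp,\qquad m_l=(n+1)\binom{n+1+l}l.\tag{5}$$
Applied to monomials $A$, this shows that $m_lp^l$ represents the integer vector with entries $\binom{x+l}l$.

LEMMA 3. *For $0\le j\le n$, the minimum of $\|\mathcal H(Z^jF)\|_2$ over real forms $F$ of degree $n-j$ with $F(1,1)=1$ is*
$$\gamma_{n,j}=k_j\Big/\Big[(n+1)\binom{n+1+j}j\Big].$$

PROOF. By (5), $Z^j$ divides $A$ exactly when $\mathcal HA$ is orthogonal to all polynomials of degree less than $j$. If $A=Z^jF$, then also $F(1,1)=m_j\int p^j\mathcal HA=\gamma_{n,j}^{-1}\int\phi_j\mathcal HA$. The minimum is thus attained when $\mathcal HA=\gamma_{n,j}\phi_j$. □

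**3. Exact samples: the polynomial structure.** The *order* of a vector $v$ is the least $k$ for which $v_k,\dots,v_{n-k}$ are the values at $k,\dots,n-k$ of a polynomial of degree less than $k$. Every vector has order at most $\lfloor n/3\rfloor+1$. If $3k\le n$, then $v$ has order at most $k$ exactly when the differences
$$\Delta^kv_x=\langle v,Z^kX^xY^{n-k-x}\rangle,\qquad k\le x\le n-2k,\tag{6}$$
all vanish. The forms in (6) span the multiples of $(XYZ)^k$ of degree $n$.

THEOREM 1. (i) *For all $n\ge1$ and $k\ge1$, an exact sample of size $N\le(2/\sqrt3)^{3k}$ has order at most $k$.*

(ii) *For every $n\ge3$ there is an interior sample of size at most $4(n+1)(2/\sqrt3)^n$ whose order exceeds $n/3$.*

PROOF. (i) We may suppose $3k\le n$. Each form in (6) is $XY$ times $Z(XYZ)^{k-1}$ times a monomial. By (3) and Lemma 2(ii),
$$|\Delta^kc_x|\le\tfrac12N\beta^{-3(k-1)}\le\tfrac12\beta^3<1.$$
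These differences are integers, so they vanish.

(ii) Let $M$ be the least integer exceeding $2\beta^{n+2}$, and put
$$c_x=M+2\cos(\pi x/3).\tag{7}$$
These are integers, with sum at most $(n+1)M+3\le4(n+1)\beta^n$. Let $\zeta=e^{i\pi/3}$. By (4), the vector $(\zeta^x)$ is represented by $(n+1)\bar\zeta(p\bar\zeta+q)^{-n-2}$, and $|p\bar\zeta+q|\ge1/\beta$. Hence $c$ is represented by a continuous function which is at least $(n+1)(M-2\beta^{n+2})>0$, and $c$ is interior. Finally $\zeta(\zeta-1)=-1$, so $\Delta^kc_k=2(-1)^k\ne0$ for $k=\lfloor n/3\rfloor$. □

The smallest exact sample of order greater than $n/3$ therefore has size between $\beta^{n-2}$ and $4(n+1)\beta^n$. In particular, no larger constant can replace $2/\sqrt3$ in (i). The sample (7) plays the part that $2^z$ plays in Pólya's theorem.

**4. Exact samples: the subexponential case.** Theorem 1 bounds the order by $\lceil\log N/(3\log\beta)\rceil\le1+2.32\log N$. When $\log N$ is small compared with $n$ we can find the true maximum, and count the samples.

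THEOREM 2. *Let $n\to\infty$.*

(i) *If $N\le n^\alpha$ with $\alpha$ fixed, then for large $n$ every exact sample has order at most $\alpha+3$.*

(ii) *Suppose $\log N/\log n\to\infty$ and $\log N/n\to0$, and put*
$$\kappa=\frac{\log N}{\log(n/\log N)}.$$
*The largest order of an exact sample of size $N$ is $(1+o(1))\kappa$, and the number of such samples is $N^{(3/2+o(1))\kappa}$. The same holds for interior samples.*

PROOF. Write $L=\log N$ and $\Lambda=\log(n/L)$, so that $\Lambda\to\infty$. Let $k=\lceil L/(3\log\beta)\rceil$, which is $o(n)$.

*Upper bounds.* Define $W_0=1$ and $W_{i+1}=W_i\ell_i$, where $\ell_i$ runs cyclically through $Z,X,Y$. Let $\xi_i$ be the corresponding zero $(1,1)$, $(0,1)$ or $(1,0)$ of $\ell_i$. Let $E_i$ be the space of vectors annihilating all multiples of $W_i$ of degree $n$. Then $\{0\}=E_0\subset E_1\subset\cdots$, and $E_{3j}$ consists of the vectors of order at most $j$. By Theorem 1, all exact samples lie in $E_{3k}$.

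Fix $i<3k$ and put $j=\lfloor i/3\rfloor$. For $v\in E_{i+1}$, the functional $F\mapsto\langle v,W_iF\rangle$ vanishes on multiples of $\ell_i$. It therefore equals $\tau_i(v)F(\xi_i)$, where $\tau_i(v)=0$ exactly when $v\in E_i$. Taking $F$ to be a power of $X$ or $Y$ shows that $\tau_i(v)$ is an integer when $v$ is an integer vector.

Apply Lemma 3 in degree $\nu=n-i+j$, then Lemma 2(i), and use the symmetry of the triangle norm to replace $Z$ by $\ell_i$. We obtain a form $F_i$ of degree $n-i$ with $F_i(\xi_i)=1$ and
$$\|\ell_i^jF_i\|\le(\nu+1)^{3/2}\gamma_{\nu,j}\le\sqrt{n+1}\;4^j\Big/\binom{\nu+1+j}j\le\sqrt{n+1}\,(8j/n)^j.$$
The last step uses $\nu+1+j\ge n-j-1\ge n/2$, and we read $0^0$ as $1$. Now $W_i/\ell_i^j$ is a product of forms of norm one, and $8j\le e^3L$. By (1), (3) and Lemma 2(i), every exact sample satisfies
$$|\langle c,W_iF_i\rangle|\le R_j:=N(n+1)^{3/2}e^{-j(\Lambda-3)}.\tag{8}$$

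If $c$ has order $j+1$, then $c\in E_{i+1}\setminus E_i$ for some $i$ with $\lfloor i/3\rfloor=j$. The left side of (8) is then a nonzero integer, so
$$j\le\frac{L+\frac32\log(n+1)}{\Lambda-3}.$$
This proves (i) and the upper bound on the order in (ii).

By (8) and the integrality of $\tau_i$, the exact samples in any one coset of $E_{i+1}$ occupy at most $1+2R_j$ cosets of $E_i$. The total number is thus at most $\prod_{j<k}(1+2R_j)^3$. In case (ii) we have $\kappa\to\infty$, and the logarithm of this product is at most
$$3\sum_{j\ge0}\max(\log R_j,0)+O(L)=(\tfrac32+o(1))L\kappa .$$

*Lower bounds.* Call $e_j$, $e_{n-j}$ and $\big(\binom xj\big)_x$ the vectors of level $j$. Their pairings with $A$ are the coefficients of $s^j$ in $A(s,1)$, $A(1,s)$ and $A(1+s,1)$. For $|s|=\kappa/n$, the triangles involved lie in the disc of diameter $1+2\kappa/n$ centered at $1/2$. By Cauchy's estimate, (2) and Lemma 2(i), a vector of level $j$ has norm at most
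$$(n+1)^{3/2}e^{2\kappa}(n/\kappa)^j=e^{j\Lambda+o(L)},$$
uniformly for $j\le\kappa$.

Fix $0<\varepsilon<1$ and put $J=\lfloor(1-\varepsilon)\kappa\rfloor$. Let $v$ be any combination of the vectors of levels $1,\dots,J$ in which the coefficients at level $j$ are integers in $[0,e^{(J-j)\Lambda}]$. Then $|v|\le N^{1-\varepsilon+o(1)}$, so Lemma 1(ii) completes $v$ to an interior sample by adding vectors of level zero.

For large $n$ the vectors of levels $0,\dots,J$ are linearly independent, and those of level less than $J$ span $E_{3J}$. We have therefore produced at least $\exp\{\frac32\Lambda J(J-1)\}$ distinct interior samples, some of order $J+1$. Letting $\varepsilon\to0$ completes the proof. □

**5. When does volume count samples?** Let $\rho_n=\operatorname{vol}(\mathrm{co}B_n)/\operatorname{vol}(T_n)$ be the ratio computed in [14]. Let $\rho_n(N)$ be the proportion of the $\binom{N+n}n$ samples of size $N$ which are exact. For fixed $n$ this tends to $\rho_n$ as $N\to\infty$. We now determine how large $N$ must be when $n$ grows.

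Let $\delta_n$ be the least triangle norm of a nonzero integer form of degree $n$. Since $\delta_{n+m}\le\delta_n\delta_m$, the limit $\omega=\lim\delta_n^{-1/n}$ exists.

THEOREM 3. *We have $2/\sqrt e\le\omega\le4/3$. Suppose that $n\to\infty$ and $N^{1/n}\to b$, where $1<b<\infty$.*

(i) *If $b>\omega$, then $\rho_n(N)/\rho_n\to1$.*

(ii) *If $b<\omega$, there is $\eta>0$ such that, for large $n$, the exact samples of size $N$ lie in a linear subspace of codimension at least $\eta n$, and $\rho_n(N)\ge e^{\eta n^2}\rho_n$.*

PROOF. Give the lattice of integer forms of degree $n$ the norm $\|\mathcal HA\|_2$, and let $\lambda$ be the length of its shortest nonzero vector. By Lemma 2(i), $\lambda^{-1/n}\to\omega$. By Lemma 3, the basis $Z^n,Z^{n-1}Y,\dots,Y^n$ has Gram–Schmidt lengths $\gamma_{n,n},\dots,\gamma_{n,0}$. Together with Minkowski's theorem this gives
$$\min_j\gamma_{n,j}\le\lambda\le\sqrt{n+1}\,\Big(\prod_j\gamma_{n,j}\Big)^{1/(n+1)}.$$
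Stirling's formula gives $\log\gamma_{n,j}=-n\psi(j/n)+O(\log n)$, where $\psi(t)=(1+t)\log(1+t)-t\log(4t)$. On $[0,1]$ the function $\psi$ has maximum $\log(4/3)$ and integral $\log2-\frac12$. The bounds on $\omega$ follow.

Normalize volume in $V_N$ so that its integer points have density one. Then $\operatorname{vol}K=\rho_nN^n/n!\sim\rho_n\binom{N+n}n$, so we must compare the number of exact samples with $\operatorname{vol}K$.

(i) By (2), the dual of our lattice is $\mathbf Z^{n+1}$ with the norm $|\cdot|$. Banaszczyk [1] proved that in dimension $d$ the covering radius of a lattice, multiplied by the shortest nonzero length in its dual, is at most $d/2$. So each $y\in V_N$ is within $(n+1)/(2\lambda)$ of an integer vector $v$. Since $|\sum(y_x-v_x)|\le|y-v|$, correcting the sum by a multiple of $e_0$ gives an integer point of $V_N$ within $\mu=(n+1)(n+2)/(2\lambda)$ of $y$.

Put $\theta=(n+1)\mu/N$, which tends to zero exponentially. By Lemma 1(i), the Voronoi cells in $V_N$ of the exact samples cover the dilate of $K$ about $\bar c$ by $1-\theta$, and lie in its dilate by $1+\theta$. Their number is therefore $(1+O(n\theta))\operatorname{vol}K$.

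(ii) Choose $\varepsilon>0$ with $b<\omega^{1-\varepsilon}$, and put $m=\lceil\varepsilon n\rceil$. Let $F$ attain $\delta_{n-m}$, and put $A_i=FX^iY^{m-i}$ for $0\le i\le m$. By (1) and Lemma 2(i), there is $a>0$ such that, for large $n$,
$$N\|\mathcal HA_i\|_\infty\le N(n+1)\delta_{n-m}\le e^{-an}.$$
By (3), every exact sample annihilates these $m+1$ independent integer forms.

Let $D$ be the ball of radius $N/(4n+4)$ about the origin in $V_0=\{v:\sum v_x=0\}$. Lemma 1(i) gives $\operatorname{vol}D\ge(2n+2)^{-2n}\operatorname{vol}K$. Some $m$ of the $A_i$ are independent on $V_0$. They define a surjective homomorphism from the torus $V_0/(V_0\cap\mathbf Z^{n+1})$ onto $(\mathbf R/\mathbf Z)^m$, which preserves Haar measure. By (2), each has modulus at most $e^{-an}$ on $D$. The image of $D$ in the torus thus has volume at most $(2e^{-an})^m$.

Some point of the torus consequently has at least $(e^{an}/2)^m\operatorname{vol}D$ preimages in $D$. Subtracting one preimage from each gives that many integer vectors $v\in V_0$ with $|v|\le N/(2n+2)$. Lemma 1(ii) turns them into distinct exact samples, numbering at least $\exp\{a\varepsilon n^2-O(n\log n)\}\operatorname{vol}K$. □

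**6. Numerical examples.**

EXAMPLE 1. Suppose that $10{,}000$ candidates take a test with $n=100$ items. Since $\beta^{66}>13{,}000$, Theorem 1 applies with $k=22$. The maximum likelihood estimator is therefore unique unless the $57$ counts $c_{22},\dots,c_{78}$ lie exactly on a polynomial of degree at most $21$. This amounts to $35$ linear equations. No assumption about how the data arose is needed.

EXAMPLE 2. For $n=12$ we have $2\beta^{14}=14.98\ldots$, and (7) becomes
$$c=(17,16,14,13,14,16,17,16,14,13,14,16,17),\qquad N=197.$$
This sample is fitted exactly by infinitely many mixing distributions. Its central fourth difference is $2$, so it has the largest possible order, five.

For short tests and large samples Theorem 1 imposes no restriction. Theorem 5 below is then the relevant guide.

**7. How likely is an exact fit?** Throughout this section $G$ has a fixed positive continuous density $g$ on $[0,1]$, and $\Pi$ is the probability that $N$ independent observations from $f$ form an exact sample. Since $(n+1)f(x)$ is the mean of $g$ under the $\mathrm{Beta}(x+1,n-x+1)$ distribution, it lies between $\min g$ and $\max g$, and
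$$\max_x|(n+1)f(x)-g(x/n)|\to0.\tag{9}$$

THEOREM 4. *Let $n\to\infty$.*

(i) *Suppose $\log N/\log n\to\alpha$, where $d+1<\alpha<d+2$ for an integer $d\ge0$. Then*
$$-\frac1N\log\Pi\to I_d:=\min_w\int_0^1w\log\frac wg,$$
*the minimum being over probability densities on $[0,1]$ which are polynomials of degree at most $d$.*

(ii) *If $G$ is uniform, $N\ge n^2$ and $\log N=o(n)$, then $\log\Pi\sim-\frac n2\log(N/n)$.*

PROOF. (i) Let $\mathrm{KL}(c)$ be the Kullback–Leibler distance of $c/N$ from $f$. The probability of $c$ is $e^{-N\mathrm{KL}(c)}$ times its probability under $c/N$. The latter is at least $\binom{N+n}n^{-1}=e^{-o(N)}$, because $c$ is the most probable sample under $c/N$. It therefore suffices to show that the minimum of $\mathrm{KL}(c)$ over exact samples tends to $I_d$.

Let $w$ be a strictly positive polynomial density of degree at most $d$. In $Nw$, round the coefficient of each $p^l$ down to a multiple of the number $m_l=O(n^{l+1})$ in (5). This lowers $Nw$ by $O(n^{d+1})=o(N)$ uniformly, so the result is positive. It represents an integer vector whose sum falls short of $N$ by $O(n^{d+1})$. Adding the shortfall to cell zero, which corresponds to mass at $p=0$, gives an exact sample.

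Cell zero contributes $O((n^{-1}+n^{d+1}/N)\log n)=o(1)$ to $\mathrm{KL}(c)$. By (9), the other cells contribute $\int w\log(w/g)+o(1)$. Strictly positive densities are dense among those allowed, so the limit superior of the minimum is at most $I_d$.

Conversely, let $c$ attain the minimum. By Theorem 2(i) there is a constant $k$ such that $c_x=Q(x)$ for $k\le x\le n-k$, where $Q$ is a polynomial of degree $D<k$. If $Q\ne0$, its $D$th difference is a nonzero integer. Its $D$th difference with step $s=\lfloor(n-2k)/(D+1)\rfloor$ then has modulus at least $s^D$. The $s$ such differences starting at $k,\dots,k+s-1$ involve disjoint sets of cells, so $s^{D+1}\le2^DN$. Since $N=o(n^{d+2})$, we have $D\le d$ for large $n$.

The polynomials $(n+1)Q(np)/N$ have degree at most $d$. They are nonnegative at the points $p=x/n$, $k\le x\le n-k$, and their Riemann sums over these points are at most one. They are therefore bounded, and along any subsequence we may pass to a uniform limit $w\ge0$. The inner cells then contribute $\int w\log(w/g)+o(1)$ to $\mathrm{KL}(c)$.

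If the $2k$ outer cells hold a fraction $\varepsilon_n$ of the sample, the log-sum inequality shows that they contribute at least $\varepsilon_n\log(\varepsilon_nn/C)$, for a constant $C$. Since $\mathrm{KL}(c)$ is bounded, $\varepsilon_n\to0$. Hence $\int w=1$, and the limit inferior is at least $I_d$.

(ii) Write $N=M(n+1)+r$ with $0\le r\le n$. The sample $M\mathbf 1+re_0$ is exact, and a most probable sample has all counts equal to $M$ or $M+1$. For both, $N\,\mathrm{KL}(c)$ is at most the chi-squared statistic, which is $O(n^3/N)=O(n)$. By Stirling's formula, both have log-probability
$$-\tfrac n2\log(N/n)+O(n+\log N).$$
A sample of order at most $k$ is determined by $3k$ of its counts. So Theorem 1 shows that there are at most $(N+1)^{O(\log N)}=e^{o(n\log N)}$ exact samples, and the result follows. □

The rate in (i) is a step function of $\alpha$, and is positive unless $g$ is a polynomial of degree at most $d$. By (ii), for uniform $G$ an exact fit at first becomes rarer as $N$ grows. The last theorem locates the point at which it becomes common. Let $\Phi$ be the standard normal distribution function, and put
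$$\Gamma(g)=\exp\int_0^1\frac{\log g(p)}{\pi\sqrt{pq}}\,dp .$$

THEOREM 5. *Suppose $n\to\infty$, $N/n\to\infty$ and $N\big/\binom{2n+1}n\to t\in[0,\infty]$. Then*
$$\Pi\to2\Phi\left(\Gamma(g)\sqrt{\frac{\pi t}{2g(1/2)}}\right)-1 .$$
*The probability that the maximum likelihood estimator of $G$ is not unique has the same limit.*

PROOF. Define forms $A_j$, with coefficients $a_j(x)$, by $\mathcal HA_j=\phi_j$ for $0\le j\le n$. Derriennic [4] showed that
$$(n+1)\sum_xh_p(x)\int_0^1h_s(x)\phi_j(s)\,ds=\sigma_j^{-2}\phi_j(p),\qquad\sigma_j^2=\binom{n+1+j}j\Big/\binom nj .$$
Thus $a_j(x)=\sigma_j^2(n+1)\int h_s(x)\phi_j(s)\,ds$, and consequently
$$\frac1{n+1}\sum_xa_j(x)a_l(x)=\sigma_j^2\,1_{\{j=l\}}.\tag{10}$$
Note that $\sigma_n^2=\binom{2n+1}n$ and $\sigma_{n-i}^2=\sigma_n^2/\binom{2n+1}i$.

Suppose first that $t>0$. Put $\eta_j=\langle\hat f-f,A_j\rangle$, so that $g+\sum_{j\le n}\eta_j\phi_j$ represents $\hat f$. By (10), $E\eta_{n-i}^2=O\big(1/\binom{2n+1}i\big)$. Hence $\eta_{n-1}$ and $\sum_{j\le n-2}|\eta_j|\,\|\phi_j\|_\infty$ tend to zero in probability.

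We may replace $\phi_{n-1}$ by $\sqrt{2n-1}\,(P_{n-1}-P_{n+1})(2p-1)$, which represents the same vector and is bounded uniformly in $n$. To see the boundedness, recall that $P_j(\cos\theta)=\sum_lu_lu_{j-l}e^{i(j-2l)\theta}$, where $u_l=4^{-l}\binom{2l}l$ decreases. The Fourier coefficients of $P_{n-1}-P_{n+1}$ sum to zero, and are nonnegative except for two equal to $-u_{n+1}$. Its modulus is therefore at most $4u_{n+1}=O(n^{-1/2})$. We conclude that $\hat f$ is represented by
$$(1+\varepsilon_n(p))\,g(p)+\eta_n\phi_n(p),\qquad\|\varepsilon_n\|_\infty\to0\text{ in probability}.\tag{11}$$

By convex duality, the sample is exact if and only if (11) has nonnegative integral against every nonzero polynomial $P\ge0$ on $[0,1]$ of degree at most $n$. It is interior if all these integrals are positive. Now $\int P\phi_n$ is the coefficient of $p^n$ in $P$, divided by $k_n$. Let $d_n^\pm$ be the infimum of $\int Pg$ over those $P\ge0$ for which this coefficient is $\pm1$. Put $\varepsilon=\|\varepsilon_n\|_\infty$. When $\varepsilon<1$, the sample is interior if
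$$-(1-\varepsilon)k_nd_n^+<\eta_n<(1-\varepsilon)k_nd_n^-,$$
and is exact only if $-(1+\varepsilon)k_nd_n^+\le\eta_n\le(1+\varepsilon)k_nd_n^-$.

By Lukács' theorem [11, Section 1.21], each such $P$ is $R^2+pqS^2$ for even $n$, or $pR^2+qS^2$ for odd $n$, with both terms of degree at most $n$. So each $d_n^\pm$ is the minimum of $\int R^2Wg$ over monic $R$ of degree $m$, where $W$ is one of $1,pq,p,q$ and $2m+\deg W=n$. By Szegő's theorem [11, Section 12.7], this minimum is asymptotic to $\frac\pi216^{-m}\Gamma(Wg)$. Since $\Gamma(p)=\Gamma(q)=\frac14$ and $k_n\sim\sqrt{2/\pi}\,4^n$,
$$k_nd_n^\pm\to\sqrt{\pi/2}\;\Gamma(g).$$

Finally $A_n=\sqrt{2n+1}\,Z^n$, so $a_n(x)^2=(2n+1)\binom nx^2$, which concentrates at $x/n=1/2$. By (9) and (10), $N\operatorname{Var}\eta_n\sim g(1/2)\sigma_n^2$, and $\max_x|a_n(x)|\le\sqrt{n+1}\,\sigma_n$. The Berry–Esseen theorem, whose error here is $O(\sqrt{n/N})$, shows that $\eta_n$ converges in law to a centered normal variable of variance $g(1/2)/t$. This proves the theorem for $t>0$.

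If $t=0$, let $\mathcal HA$ be the Chebyshev polynomial of degree $n$ for $[0,1]$, with supremum norm one and leading coefficient $4^n/2$. Its $\phi_n$ coefficient is at least $1/2$, so (10) gives $s^2:=\sum a_x^2/(n+1)\ge\sigma_n^2/4$. Under $f$, the variable $a_x$ has variance at least $s^2\min g-1$ and modulus at most $s\sqrt{n+1}$. An exact sample has $|\langle\hat f,A\rangle|\le1$, so the Berry–Esseen theorem gives $\Pi=O(\sqrt N/s+\sqrt{n/N})\to0$. □

For uniform $G$ the limit is $2\Phi(\sqrt{\pi t/2})-1$. Table 1 compares this with the simulation in [15, Table 3], in which both $G$ and the model were restricted to a grid of 101 points.

TABLE 1. *Simulated proportion of exact samples, and the limit in Theorem 5*

| $n$ | $N$ | Simulation in [15] | Theorem 5 |
|---|---|---|---|
| 2 | 50 | 0.984 | 0.995 |
| 5 | 100 | 0.382 | 0.440 |
| 5 | 500 | 0.849 | 0.808 |
| 5 | 1000 | 0.953 | 0.935 |
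| 10 | 1000 | 0.003 | 0.053 |
| 10 | 5000 | 0.039 | 0.119 |
| 15 | 10000 | 0.000 | 0.006 |

The agreement is reasonable even at $n=5$, although the limit overstates the probability when $t$ is very small. It puts even odds of an exact fit at $N\approx0.29\binom{2n+1}n$, which for a 20-item test is about $8\times10^{10}$.

**8. Summary and discussion.** Three exponential scales govern the exact case. They are collected in Table 2.

TABLE 2. *Thresholds in $N$, up to subexponential factors*

| Threshold | Below | Above |
|---|---|---|
| $(2/\sqrt3)^n$ | Every exact sample has order at most $n/3$ | Exact samples of maximal order exist |
| $\omega^n$, with $1.213<\omega\le4/3$ | Volume undercounts exact samples (for exponential $N$) | Volume gives their proportion |
| $4^n$ (positive continuous $g$, $N/n\to\infty$) | The estimator is unique with probability tending to one | It is not unique with probability tending to one |

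Wood found that nonidentifiability seldom troubles the estimator once $n$ reaches about ten. For large $n$ and $N$ below the first threshold there is a deterministic reason: the counts would have to satisfy a system of linear equations exactly.

We have not determined $\omega$, and experience with the integer Chebyshev constant suggests that this may be difficult. The large deviation rate of $\Pi$ also remains open when $N$ is an integer power of $n$ and $G$ is general, and when $N=b^n$ with $1<b<4$.
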